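# Two Deviations Yield the Operator-as-Seller Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2025) solve a price-quantity Stackelberg game between a marketplace operator and an independent seller who pays it a referral fee. We give a shorter proof of their equilibrium theorem under the same assumptions: perfect substitutes, linear demand, intensity rationing, and a seller whose break-even price is at most the highest valuation. The operator's candidate actions lie on one continuous curve in the price-inventory plane. Above the curve it can cut inventory, and below the curve it can raise its price, without changing the seller's response. This replaces the original optimization of inventory at each price. As in the original theorem, one regime involves an infinitesimal, which we read as a limit and show cannot always be removed under the original tie-breaking rule. The proof extends to continuous, strictly decreasing, log-concave demand that reaches zero at a price above the seller's break-even price.

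## 1 Introduction

A marketplace that stocks a product itself can push down the price charged by a third-party seller. Ding et al. (2025) model this as a sequential duopoly, and their Theorem 1 identifies its subgame-perfect equilibrium. The operator compares at most three inventory levels at each price and then picks the best price.

Their proof is the only earlier one that we know. It obtains the seller's best response from four propositions and two auxiliary lemmas. It then finds the operator's optimal inventory at every price, separately in three price ranges, using a second-derivative computation and a comparison of boundary points. The theorem needs less than this: it is enough to bound each action's payoff by that of *some* candidate, possibly at another price. We use this freedom to answer three questions.

1. **Why does the short list of inventories suffice?** Under intensity rationing, a seller who competes chooses a price that depends only on the operator's *price*, so spare inventory can be dropped. A seller who serves the residual demand chooses a price that depends only on the operator's *inventory*, so the operator can charge more. Both deviations end on the same curve (Theorem 1).

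2. **What does the infinitesimal in the theorem mean?** It denotes a one-sided limit. In the linear model the limit becomes an exact equilibrium if the seller breaks one tie differently. With the original tie-breaking rule, an exact equilibrium can fail to exist (Proposition 2).

3. **Does the argument need linear demand?** No. It works under intensity rationing for continuous, strictly decreasing, log-concave demand that reaches zero above the break-even price (Proposition 3). The fixed-price lemma on which the original proof rests is false in this class (Remark 2).

The whole proof of Theorem 1 consists of Section 3.1 and Appendices A.1 and A.2. It uses no derivatives and no result of Ding et al.

### 1.1 Related literature

**Marketplaces.** The model, the best-response formula and the equilibrium theorem are due to Ding et al. (2025). Our treatment of the seller streamlines theirs. In particular, we keep their device of maximizing against residual demand while ignoring the constraint that the seller be the more expensive firm. The change of method is on the operator's side.

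**Sequential duopolies with limited capacity.** The idea of moving a leader to the point where the follower is just willing to accommodate it comes from the "judo economics" of Gelman and Salop (1983). Related leader-follower analyses include Boyer and Moreaux (1987), Deneckere and Kovenock (1992), Porteus et al. (2010) and Yousefimanesh et al. (2023). We observe that referral fees and the customer-experience term leave this idea intact, because they do not change along either deviation. We also join the indifference curve to the demand curve, so that all regimes are handled together.

**Rationing and ties.** Under intensity rationing, the more expensive firm solves a Cournot best-response problem, as in Kreps and Scheinkman (1983). Resolving the follower's indifference in the leader's favor is also standard; see von Stengel and Zamir (2010).

## 2 Model

A marketplace operator $\mathtt M$ and an independent seller $\mathtt I$ offer the same good at unit costs $c_{\mathtt M},c_{\mathtt I}\ge0$. The operator receives a share $\alpha\in[0,1)$ of the seller's revenue, and a benefit $k\ge0$ from each sale by either firm. We write $x_+=\max(x,0)$.

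> **The game.**
> 1. $\mathtt M$ posts a price $p\ge0$ and stocks $q\ge0$ units.
> 2. Having seen $(p,q)$, $\mathtt I$ posts a price $r\ge0$ and stocks $y\ge0$ units.
> 3. The payoffs are
> $$u_{\mathtt M}=(p+k)\min(q,D_{\mathtt M})+(\alpha r+k)\min(y,D_{\mathtt I})-c_{\mathtt M}q,$$
> $$u_{\mathtt I}=(1-\alpha)\,r\min(y,D_{\mathtt I})-c_{\mathtt I}y.$$

The following assumptions are those of the original theorem. They are in force except in Section 5 and its proofs.

**Assumption 1 (Linear demand).** Market demand is $Q(x)=(\theta-x)_+$, with $\theta\ge0$.

**Assumption 2 (Intensity rationing).** The firms' demands are
$$(D_{\mathtt M},D_{\mathtt I})=\begin{cases}\big((Q(p)-y)_+,\ Q(r)\big)&\text{if }r\le p,\\ \big(Q(p),\ (Q(r)-q)_+\big)&\text{if }r>p.\end{cases}$$

**Assumption 3 (Viable seller).** The break-even price $p_0=c_{\mathtt I}/(1-\alpha)$ is at most $\theta$.

The seller *competes* if $p_0\le r\le p$, *waits* if it sells at a price $r>p$, and *abstains* if $(r,y)=(\infty,0)$, where $\infty$ stands for any price above $\theta$. We keep the original conventions for ties. The seller competes whenever competing is optimal, and stocks exactly its demand. If it neither competes nor can earn a positive profit, it abstains.

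## 3 Best Response and the Frontier

This section introduces the curve on which the operator's problem is solved, and states the seller's response in terms of it.

### 3.1 Preliminaries

We measure the seller's profit in units of $1-\alpha$, so a sale at price $r$ earns $r-p_0$. A seller alone in the market earns $\pi(r)=(r-p_0)Q(r)$. This function peaks at the *sole-seller price* $p^\star=(p_0+\theta)/2$ and increases strictly on $[p_0,p^\star]$.

Against the residual demand left by $q$ units, the best profit is
$$v(q)=\max_{r\ge p_0}\,(r-p_0)(Q(r)-q)_+ .$$
When sales are positive, the two factors sum to $\theta-p_0-q$, so their product is largest when they are equal. The optimal sales, price and profit are therefore the continuous functions
$$s(q)=\tfrac12(\theta-p_0-q)_+,\qquad w(q)=p_0+s(q),\qquad v(q)=s(q)^2 .$$

**Definition 1.** The seller *takes the residual* if it plays $(w(q),s(q))$ when $q<Q(p_0)$ and abstains when $q\ge Q(p_0)$.

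**Definition 2.** The *frontier* is the graph of
$$\bar q(p)=\Big(\sqrt{\theta-p}-\sqrt{(p-p_0)_+}\Big)^2\quad\text{for }0\le p\le p^\star,\qquad \bar q(p)=0\quad\text{for }p>p^\star .$$

Directly from the definition,
$$\bar q\text{ is continuous},\qquad 0\le\bar q\le Q,\qquad \bar q=Q\text{ on }[0,p_0],\qquad \bar q(p)>0\iff p<p^\star. \tag{1}$$
On $[p_0,p^\star]$, expanding the square gives $\bar q(p)=\theta-p_0-2\sqrt{\pi(p)}$. There, $q\ge\bar q(p)$ is equivalent to $s(q)\le\sqrt{\pi(p)}$. Since $\bar q$ is constant from $p^\star$ on, for every $p\ge p_0$ we have
$$q\ge\bar q(p)\iff v(q)\le\pi\big(\min(p,p^\star)\big). \tag{2}$$

### 3.2 The seller's response

**Lemma 1 (Best response).** *Under Assumptions 1–3 and the conventions for ties, the seller's best response to $(p,q)$ is as follows. If $p\ge p_0$ and $q\ge\bar q(p)$, it competes and serves all demand at the price $\min(p,p^\star)$. Otherwise it takes the residual, and any sales it makes are at a price above $p$.*

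The proof is in Appendix A.1. This is the five-case rule in Lemma 1 of Ding et al. Their threshold $q^\dagger(p)$ is $\bar q(p)$ on $[p_0,p^\star)$, their threshold $q^\ddagger$ is $Q(p_0)$, and their waiting price $p^\star-q/2$ is $w(q)$.

## 4 Which Actions Must the Operator Consider?

Let $u(p,q)$ be the operator's payoff when the seller follows Lemma 1, and let $V=\sup_{p,q\ge0}u(p,q)$. The inventory candidates of Ding et al. form the *shortlist*
$$S(p)=\begin{cases}\{0\}&\text{if }p\ge p^\star,\\ \{0,\ \bar q(p)^-,\ \bar q(p)\}&\text{if }p_0\le p<p^\star,\\ \{0,\ Q(p)\}&\text{if }p<p_0.\end{cases}$$
The symbol $\bar q(p)^-$ is their inventory an infinitesimal amount below the threshold. Its payoff is
$$u(p,\bar q(p)^-)=\lim_{\epsilon\downarrow0}u(p,\bar q(p)-\epsilon).$$
Let $\hat q(p)$ be any member of $S(p)$ with the highest payoff.

**Theorem 1 (Equilibrium; Ding et al., 2025).** *Under Assumptions 1–3, the function $p\mapsto u(p,\hat q(p))$ has a maximizer, and every maximizer $\hat p$ satisfies $u(\hat p,\hat q(\hat p))=V$. With the seller following Lemma 1:*

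*(a) If $\hat q(\hat p)$ is an ordinary quantity, the action $(\hat p,\hat q(\hat p))$ gives a subgame-perfect equilibrium.*

*(b) If $\hat q(\hat p)=\bar q(\hat p)^-$, the action $(\hat p,\bar q(\hat p)-\epsilon)$ gives one in the limit. That is, the seller responds optimally to every action, and the supremum of the operator's gains from deviating tends to zero as $\epsilon\downarrow0$.*

*(c) If $c_{\mathtt M}>0$, every optimal action of the operator is of the form in (a), for some choice among tied maximizers.*

The proof is in Appendix A.2. The original statement takes the existence of $\hat p$ for granted; here it comes out of the same argument, as does (c).

**Remark 1.** The proof shows that $V$ is the largest value taken by two explicit continuous functions on compact intervals. They give the operator's payoff along the frontier when the seller competes and when it takes the residual.

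The theorem does not require $\hat q(p)$ to be optimal at prices that the operator does not choose. That fact is Lemma 2 of Ding et al., and we recover it for completeness.

**Proposition 1 (Fixed price).** *Under Assumptions 1–3, $u(p,\hat q(p))=\sup_{q\ge0}u(p,q)$ for every $p$. If $c_{\mathtt M}>0$, a quantity outside $S(p)$ can be optimal only when the maximum over $S(p)$ is tied.*

The limit in part (b) is forced by the tie-breaking rule.

**Proposition 2 (The infinitesimal).** *Suppose Assumptions 1–3 hold. In case (b) of Theorem 1, an exact subgame-perfect equilibrium results if the operator plays $(\hat p,\bar q(\hat p))$ and the seller takes the residual after this one action, following Lemma 1 elsewhere. Without this change, there are parameters for which the operator has no optimal action.*

Both propositions are proved in Appendix A.3.

## 5 Robustness of the Argument

We now vary the demand curve and the rationing rule, one at a time. The proofs are in Appendix A.3.

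### 5.1 Non-linear demand

Ding et al. list non-linear demand as a direction for future work. Our proof uses linearity only in Section 3.1, so only that section needs replacing.

**Proposition 3 (Log-concave demand).** *Keep Assumption 2 and let $p_0<\theta$. Let $Q$ be continuous, strictly decreasing on $[0,\theta]$, log-concave on $[0,\theta)$, and zero from $\theta$ on. Define $\pi$ and $v$ from this $Q$ as before. Let $w(q)$ be the price attaining $v(q)$ if $q<Q(p_0)$, and $p_0$ otherwise. Put $s(q)=(Q(w(q))-q)_+$ and $p^\star=w(0)$. Let*
$$\bar q(p)=\min\{q\ge0: v(q)\le\pi(p)\}\quad\text{for }p_0\le p\le p^\star,$$
*with $\bar q=Q$ below $p_0$ and $\bar q=0$ above $p^\star$. Then the conclusions of Lemma 1 and Theorem 1 hold.*

**Remark 2.** Proposition 1 fails in this generality. Take $Q(r)=(7-r)_+^2$, $\alpha=0$, $c_{\mathtt I}=1$, $c_{\mathtt M}=6$, $k=9$ and $p=0.9$. By the first-order condition, the seller answers $q=0$ with $(r,y)=(3,16)$ and $q=15$ with $(2,10)$. The shortlist gives $u(p,0)=144$ and $u(p,Q(p))=145.119$, whereas $u(p,15)=148.5$.

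### 5.2 Proportional rationing

Under proportional rationing, a firm charging $x$ behind a rival that offers $z$ units at price $x'$ has demand $Q(x)(1-z/Q(x'))_+$, read as zero if $Q(x')=0$. Ding et al. treat this rule as an extension. Their observation that the operator's payoff is then affine in inventory takes the place of our price increase.

**Proposition 4 (Proportional rationing).** *Assume linear demand, proportional rationing and $p_0<\theta$. Let $\bar q(p)=Q(p)\big(1-\pi(p)_+/\pi(p^\star)\big)$ for $p\le p^\star$, and $\bar q(p)=0$ otherwise. The seller competes at $\min(p,p^\star)$ if $p\ge p_0$ and $q\ge\bar q(p)$, waits at $p^\star$ if $q<\bar q(p)$, and abstains otherwise. With this response, the conclusions of Theorem 1 other than (c) hold.*

## 6 Conclusion

Under intensity rationing, on each side of the frontier the operator controls one variable that it can move without affecting the seller. Moving that variable to the frontier never lowers its payoff, with the arrival read as a limit where the seller is indifferent. This observation and continuity prove the equilibrium theorem.

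**Future directions.** *(1) Imperfect substitutes.* The variant in Section 6.2 of Ding et al. lies outside their Theorem 1, and we have not treated it. There the operator can still make sales when the seller competes, so inventory above the frontier need not be wasted. *(2) Several sellers.* We do not know whether a single frontier suffices when the followers also compete with one another.

## Appendix A: Proofs

### A.1 Best response proof

*Proof of Lemma 1.* Neither unsold stock nor sales below $p_0$ can help the seller. It therefore stocks its demand and maximizes $(r-p_0)D_{\mathtt I}$ over $r\ge p_0$. Prices above $p$ earn at most $v(q)$. The price $w(q)$ earns at least $v(q)$, because $D_{\mathtt I}\ge(Q(r)-q)_+$ at every price $r$.

If $p<p_0$, all prices under consideration exceed $p$, so taking the residual is optimal. If $p\ge p_0$, the best competing price is $m=\min(p,p^\star)$, which earns $\pi(m)$. When $q\ge\bar q(p)$, (2) gives $\pi(m)\ge v(q)$, and the seller competes. When $q<\bar q(p)$, (2) shows that $w(q)$ strictly beats every competing price, so it exceeds $p$ and is optimal. ∎

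### A.2 Equilibrium proof

*Proof of Theorem 1.* A seller who takes the residual contributes $F(q)=(\alpha w(q)+k)s(q)$ to the operator's payoff. This does not depend on $p$. Define
$$\begin{aligned}C(p)&=(\alpha p+k)Q(p)-c_{\mathtt M}\bar q(p)&&\text{for }p_0\le p\le p^\star,\\ W(p)&=(p+k-c_{\mathtt M})\bar q(p)+F(\bar q(p))&&\text{for }0\le p\le p^\star.\end{aligned}$$
Both functions are continuous, so $B=\max(\max C,\max W)$ exists.

*Step 1: On or above the frontier, cut inventory.* Let $q\ge\bar q(p)$. If $p\ge p_0$, the seller serves all demand and the operator sells nothing. If $p<p_0$, then $q\ge\bar q(p)=Q(p)>Q(p_0)$, so the seller abstains, $F(\bar q(p))=0$, and the operator sells $\bar q(p)$. Hence
$$u(p,q)=-c_{\mathtt M}\big(q-\bar q(p)\big)+\begin{cases}C(\min(p,p^\star))&\text{if }p\ge p_0,\\ W(p)&\text{if }p<p_0,\end{cases} \tag{3}$$
which is at most $B$.

*Step 2: Below the frontier, raise the price.* Let $q<\bar q(p)$. The seller takes the residual, and the operator sells out because $q<Q(p)$. By (1) and the intermediate value theorem, $q=\bar q(p')$ for some $p'\in(p,p^\star]$. Hence
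$$u(p,q)=(p+k-c_{\mathtt M})q+F(q)=W(p')-(p'-p)q, \tag{4}$$
which is at most $B$.

*Step 3: The shortlist attains $B$.* Every value of $C$ or $W$ is the payoff of a shortlisted action:

- Setting $q=\bar q(p)$ in (3) gives every $C(p)$, and gives $W(p)$ for $p<p_0$.
- Letting $q\uparrow\bar q(p)$ in the first equality of (4) gives $u(p,\bar q(p)^-)=W(p)$ for $p_0\le p<p^\star$.
- At the endpoint, $W(p^\star)=F(0)=C(p^\star)$.

Shortlisted payoffs are values of $u$ or limits of such values, so they are at most $V$. Steps 1 and 2 give $V\le B$. Thus the maximum over shortlisted actions is attained and equals $V=B$.

Parts (a) and (b) follow, since Lemma 1 makes the seller's strategy optimal after every action. For (c), suppose $c_{\mathtt M}>0$ and $q\notin\{0,\bar q(p)\}$. The term subtracted in (3) or (4) is then positive, so $u(p,q)<V$. An optimal action must therefore be shortlisted, and it maximizes the payoff among shortlisted actions. ∎

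### A.3 Proofs of the supplementary results

Nothing in this subsection is needed for Theorem 1.

*Proof of Proposition 1.* By (3), no quantity above $\bar q(p)$ does better than $\bar q(p)$, and each does strictly worse if $c_{\mathtt M}>0$. Since $s$ is nonnegative and convex, $F=\alpha s^2+(\alpha p_0+k)s$ is convex. By (4), $u(p,\cdot)$ is then convex on $[0,\bar q(p))$. On that interval it is at most the larger of the shortlisted payoffs $u(p,0)$ and $W(p)$. An interior point attains this bound only if the function is constant, in which case the two payoffs tie. ∎

*Proof of Proposition 2.* Write $p=\hat p\in[p_0,p^\star)$ and $q=\bar q(p)$, so that $s(q)=\sqrt{(p-p_0)(\theta-p)}$. If $p>p_0$, then $s(q)>p-p_0$, so $w(q)>p$ and taking the residual earns $s(q)^2=\pi(p)$. If $p=p_0$, taking the residual means abstaining, which earns $0=\pi(p)$. In both cases it is a best response. It gives the operator $W(p)=V$, while every other action still gives at most $V$.

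For the last claim, take $\theta>0$ and $\alpha=k=c_{\mathtt M}=c_{\mathtt I}=0$. Then $u(p,q)=pq$ if $q<\bar q(p)$, and $u(p,q)=0$ otherwise. Positive payoffs are available, and each can be improved by increasing $q$ slightly. ∎

*Proof of Proposition 3.* Fix $q<Q(p_0)$. The objective defining $v(q)$ is positive exactly on the interval $(p_0,Q^{-1}(q))$, where the inverse is taken in $[0,\theta]$. Its logarithm there is $\log(r-p_0)+\log(Q(r)-q)$. This is strictly concave, because $\log Q$ is concave and $x\mapsto\log(e^x-q)$ is increasing and concave. Hence $w(q)$ is unique. Taking $q=0$ shows that $\pi$ peaks at $p^\star$ and increases strictly on $[p_0,p^\star]$.

When a jointly continuous function is maximized over a fixed compact set, the value is continuous in the parameter, and so is the maximizer if it is unique (Berge, 1963). Applied on $[p_0,\theta]$, this shows that $v$ is continuous and that $w$ is continuous on $[0,Q(p_0))$. The bounds $p_0<w(q)<Q^{-1}(q)$ give $w(q)\to p_0$ as $q\uparrow Q(p_0)$. So $w$ and $s$ are continuous everywhere, and $s(q)=0$ exactly when $q\ge Q(p_0)$.

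Any price with positive residual profit earns strictly more when $q$ is reduced. Thus $v$ decreases strictly from $\pi(p^\star)$ to $0$ on $[0,Q(p_0)]$, and it vanishes afterwards. On $[p_0,p^\star]$, the frontier $\bar q=v^{-1}\circ\pi$ is therefore continuous and decreases strictly from $Q(p_0)$ to $0$, and (2) holds.

Finally, let $p\in[p_0,p^\star]$. Against $q=Q(p)$ there is no residual demand at prices $r\ge p$, so $v(Q(p))\le\max_{[p_0,p]}\pi=\pi(p)$. By (2), $\bar q(p)\le Q(p)$, which completes (1). These are all the facts from Section 3.1 used in Appendices A.1 and A.2, so those proofs apply unchanged. ∎

*Proof of Proposition 4.* If $p\ge p^\star$, competing earns the seller its maximum possible profit $\pi(p^\star)$. If $p<p^\star$, a best price above $p$ is $p^\star$, which earns $\pi(p^\star)(1-q/Q(p))_+$. The better of competing and abstaining earns $\pi(p)_+$. Waiting is strictly better exactly when $q<\bar q(p)$, which gives the stated response.

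Below the frontier,
$$u(p,q)=(p+k-c_{\mathtt M})q+C(p^\star)\big(1-q/Q(p)\big).$$
Redefine $W(p)$ as the right-hand side at $q=\bar q(p)$. This function is continuous on $[0,p^\star]$, equals $(p+k-c_{\mathtt M})Q(p)$ for $p<p_0$, and equals $C(p^\star)$ at $p^\star$. The displayed payoff is affine in $q$, so it is at most $\max(C(p^\star),W(p))$ and tends to $W(p)$ as $q\uparrow\bar q(p)$. This replaces Step 2 of Appendix A.2. Steps 1 and 3, and the deduction of (a) and (b), are unchanged. ∎
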